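# The Price of Simultaneously Learning Stochastic and Adversarial Episodic MDPs with Known Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

For every episodic Markov Decision Process with known transition and bandit feedback, we determine the optimal trade-off between worst-case regret under i.i.d. losses and worst-case regret against adaptive adversaries. Let $\Gamma$ be the maximum of $\sum_{s,a}\sqrt{q(s,a)}$ over occupancy measures $q$. When the number of episodes $T$ is large, the adversarial minimax regret is $\Gamma\sqrt T$, the product of any learner's two regrets is at least $\Gamma^2T$, and this product is attained along the whole frontier. These statements hold up to logarithms and powers of the episode length $L$.

We then construct MDPs whose stochastic minimax regret is polynomially smaller than $\Gamma\sqrt T$. On these MDPs the best of both worlds is impossible: every learner is polynomially suboptimal in one of them. Even oblivious adversaries are polynomially harder than i.i.d. losses, and on a single countable MDP the gaps appear in the exponent of $T$. Conversely, on every finite MDP the adversarial minimax regret is at most $O(L)$ times the $4/3$ power of the stochastic one.

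## 1 Introduction

Consider a learner who plays $T$ episodes in a Markov Decision Process (MDP). She knows the transition function, sees only the losses along her own trajectories, and competes with the best fixed policy.

Against adversarial losses, Zimin and Neu [23] obtain regret $\tilde O(\sqrt{L|S||A|T})$. Jin and Luo [13] keep this bound while obtaining logarithmic gap-dependent regret on stochastic losses. For the hardest transition function of a given size, the square-root bound is already tight for i.i.d. losses. These results suggest that robustness to an adversary is free.

A learner who knows the transition, however, should be compared with the best learner for *that* transition. This leads to the following question: *on a given MDP, can one algorithm be minimax optimal for both stochastic and adversarial losses, and if not, what is the trade-off?*

We answer both parts.

* **The trade-off on every MDP (Theorem 1).** The value $\Psi$ of an explicit concave program over occupancy measures determines the adversarial minimax regret. It also determines how much adversarial regret must be paid for each feasible level of stochastic regret. In particular, Follow-the-Regularized-Leader (FTRL) with Tsallis entropy is near-optimal against adaptive adversaries on each individual MDP.
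* **The best of both worlds can be impossible (Theorem 3, Corollary 4).** There are two-action MDPs of size $\mathrm{poly}(N)$ on which every learner loses a factor $\tilde\Omega(\sqrt N)$ in one of the two worlds. On the same MDPs, oblivious adversaries are harder than i.i.d. losses by a factor $\tilde\Omega(\sqrt N)$.
* **The rate in $T$ can change (Corollary 5).** On one countable MDP with $L=3$, regret $\tilde O(\sqrt T)$ is achievable for i.i.d. losses but not against oblivious adversaries.
* **The two worlds are polynomially related (Theorem 6).** The adversarial minimax regret is at most $O(L)$ times the $4/3$ power of the stochastic one, whatever the number of states and actions.

Our stochastic criterion is the worst case over i.i.d. losses, so these results are consistent with the gap-dependent bounds of [13]. The trade-off lower bound uses an adaptive adversary with a comparator fixed outside the expectation. The guarantees of [13] extend to this setting, as noted in their first footnote.

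**Techniques.** The lower bound starts from a stochastic environment in which a default action is optimal everywhere. An adversary imitates this environment while making many other actions slightly better than the default. Moment matching hides each change until the action has been sampled many times, and at that point the adversary undoes it. The learner can therefore remove the comparator's advantage only by exploration that costs her regret in the stochastic environment.

The separation requires a stochastic learner that avoids this exploration. We build an MDP in which any large set of good actions at one state allows the learner to evaluate the actions at other states from a small sample of their successors. A stationary environment can then make only one of these decisions hard, whereas an oblivious adversary can make them hard one after another.

**Related work.** Best-of-both-worlds bandit algorithms begin with Bubeck and Slivkins [4]. Zimmert and Seldin [24] obtained such guarantees with the Tsallis entropy of [2]. For MDPs, [13] was extended to unknown transitions [12], policy optimization [6] and data-dependent bounds [18]. Li and Tsuchiya [17] recently settled the adversarial minimax rate with unknown transitions. These works do not identify the minimax regret of a given transition function.

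Bounds tailored to a given structure are known for mediator feedback [8] and tree-form decision problems [21]. Foster et al. [10] control adversarial regret through the complexity of a convex hull of stochastic models. Their upper and lower bounds differ by the logarithm of the number of policies, which is of order $|S|\log|A|$ here. Our separations lie within that gap.

Among negative results, Auer and Chiang [3] show that $O(\log T)$ stochastic regret is incompatible with $\tilde O(\sqrt T)$ adaptive regret when the comparator is chosen *inside* the expectation. Impossibility is also known for best-arm identification [1], and switching costs separate stochastic from adversarial bandits [7].

Several of our ingredients come from elsewhere:

* Adversaries that withdraw an advantage once it has been explored appear in [3, 20].
* Moment-matching priors come from functional estimation [5, 16].
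* Testing and then switching algorithms goes back to [4], and our loss estimator uses implicit exploration [14].
* Our stochastic learner uses successive elimination [9] and the median of expander samples [11].
* An epoch-by-epoch lower bound based on one-way information flow appears in Wen et al. [22], for feedback graphs with adversarially ordered contexts.

## 2 Preliminaries

We use the layered model of [13]. The states form layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and the known transition $P$ moves from each layer to the next. Every non-terminal state has a finite action set with at least two actions. We write $x=(s,a)$ for a state-action pair and $D$ for the number of pairs. Except in Corollary 5, $D$ is finite.

The learner knows $T\ge2$. In episode $t$ she chooses a policy $\pi_t$ and observes $\ell_t(x)\in[0,1]$ for the $L$ pairs she visits.

**Occupancy measures.** Let $q^\pi(x)$ be the probability that $\pi$ visits $x$. These vectors form a polytope $\Omega$, and each $q\in\Omega$ is realized by the policy $\pi(a|s)\propto q(s,a)$ [23]. The regret is
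$$\mathrm{Reg}_T=\max_{q\in\Omega}\ \mathbb E\Big[\sum_{t=1}^T\langle q^{\pi_t}-q,\ell_t\rangle\Big].$$

**More notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(DT)$, or of $\log T$ in the countable case.

### 2.1 Conditions on loss functions

For a given learner, we write $\mathrm{Sto}$, $\mathrm{Obl}$ and $\mathrm{Adv}$ for the supremum of $\mathrm{Reg}_T$ over, respectively:

* **stochastic** losses, where $\ell_1,\dots,\ell_T$ are i.i.d.;
* **oblivious** adversaries, who fix the sequence in advance;
* **adaptive** adversaries, who choose $\ell_t$, possibly at random, after seeing the first $t-1$ episodes.

Thus $\mathrm{Sto}\le\mathrm{Obl}\le\mathrm{Adv}$. The infima over learners, for the given MDP and $T$, are $\mathrm{Sto}^\star$, $\mathrm{Obl}^\star$ and $\mathrm{Adv}^\star$. The two-armed bandit lower bound [15, Chapter 15], applied at $s_0$, gives $\mathrm{Sto}^\star\ge c\sqrt T$.

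### 2.2 The Tsallis profile of an MDP

Let $f(y)=\min\{y,\sqrt y\}$. For real $n\ge1$, define
$$\Psi(n)=\max_{q\in\Omega}\sum_x f\big(nq(x)\big),\qquad \Gamma=\max_{q\in\Omega}\sum_x\sqrt{q(x)} .$$
The function $f$ is concave and subadditive, and $0\le\sqrt y-f(y)\le1/4$. Hence, for $\lambda\ge1$,
$$\sqrt\lambda\,\Psi(n)\le\Psi(\lambda n)\le\lambda\Psi(n),\qquad \Psi(n)\ge L\sqrt n,\qquad \Gamma\sqrt n-\tfrac D4\le\Psi(n)\le\Gamma\sqrt n. \tag{1}$$
Also $1\le\Gamma\le\sqrt{LD}\le D$.

## 3 Algorithm and Main Results

Algorithm 1 follows a base learner $\mathcal B$ designed for stochastic losses. It gives a fraction $\rho$ of the episodes to FTRL, and abandons $\mathcal B$ if FTRL does noticeably better.

> **Algorithm 1: a base learner monitored by Tsallis FTRL**
>
> **Parameters:** $\rho\in[1/T,1/2]$, a base learner $\mathcal B$, a large absolute constant $C_0$.
>
> **Define:** $n=\rho T$, $\gamma=1/n$, $\eta=\rho/\sqrt n$, $h=C_0\Psi(n)\log(T)/\rho$, and $\psi(q)=-\frac2\eta\sum_x\big(\sqrt{q(x)+\gamma}-\sqrt\gamma\big)$.
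>
> **Initialize:** $\Delta_0=0$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $q_t=\arg\min_{q\in\Omega}\langle q,\sum_{t'<t}\hat\ell_{t'}\rangle+\psi(q)$. Let $p_t$ be the occupancy measure of the next policy of $\mathcal B$.
> 2. Draw $Z_t\sim\mathrm{Ber}(\rho)$. If $Z_t=1$, execute $q_t$. Otherwise execute $p_t$ and pass the feedback to $\mathcal B$.
> 3. Set $\hat\ell_t(x)=\dfrac{Z_t\,\ell_t(x)\,\mathbb I\{x\text{ is visited}\}}{\rho\,(q_t(x)+\gamma)}$.
> 4. With $Y_t$ the total observed loss, set $\Delta_t=\Delta_{t-1}+\big(\frac{1-Z_t}{1-\rho}-\frac{Z_t}\rho\big)Y_t$.
> 5. If $\Delta_t>h$, stop and run plain FTRL from scratch for the remaining episodes.

Here *plain FTRL* means steps 1–3 with $\rho=1$, which needs no base learner.

### 3.1 Main results

Throughout, $\kappa=CL\log^5(DT)$ for a sufficiently large $C$.

**Theorem 1.** *For every MDP, every $T$ and every $\rho\in[1/T,1]$, the following hold.*

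*(a) Every learner satisfies*
$$\mathrm{Sto}+\rho\,\mathrm{Adv}\ \ge\ \Psi(\rho T)/\kappa .$$

*(b) Some learner satisfies*
$$\mathrm{Sto}\le C\big(\mathrm{Sto}^\star+\Psi(\rho T)\big)\quad\text{and}\quad\rho\,\mathrm{Adv}\le C\,\Psi(\rho T)\log T .$$

*Moreover, $\Psi(T)/(2\kappa)\le\mathrm{Adv}^\star\le4\Psi(T)$, and plain FTRL attains the upper bound.*

The two parts match at every $T$. Suppose the stochastic budget is $r=\Psi(n)\ge\mathrm{Sto}^\star$, where $1\le n\le T$. Part (b) gives $\mathrm{Sto}=O(r)$ and $\mathrm{Adv}=\tilde O(rT/n)$. Part (a) with $\rho T=\min\{4\kappa^2n,T\}$ shows that $\mathrm{Sto}\le r$ forces $\mathrm{Adv}\ge rT/(8\kappa^3n)$. For large $T$, this frontier is a hyperbola.

**Corollary 2.** *Let $T\ge CD^4$. Every learner satisfies*
$$\mathrm{Sto}\cdot\mathrm{Adv}\ge\Gamma^2T/(16\kappa^2).$$
*For every $r\in[\mathrm{Sto}^\star,4\Gamma\sqrt T]$, some learner satisfies $\mathrm{Sto}\le Cr$ and $\mathrm{Adv}\le C\Gamma^2T\log(T)/r$.*

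For such $T$, the best factor by which one learner can approximate both minimax values is therefore $\sqrt{\mathrm{Adv}^\star/\mathrm{Sto}^\star}$, up to powers of $\kappa$. The next theorem shows that this factor can be polynomially large.

**Theorem 3.** *Let $N$ be a sufficiently large power of two and let $K=N^{22}$. There is an MDP $\mathcal M_N$ with $D\le3N^{45}$ such that*

1. *$\mathrm{Sto}^\star=\tilde O\big(K\sqrt{T/N}\big)$ for all $T$;*
2. *$\mathrm{Obl}^\star\ge cK\sqrt T/\log^3N$ for all $T\ge N^{66}$;*
3. *$\Psi(n)=\Theta\big(K\sqrt{Nn}\big)$ for all $n\ge4N^{45}$.*

*The MDP can be chosen with $L=3$, or with exactly two actions per state and $L=O(\log N)$.*

**Corollary 4.** *On $\mathcal M_N$ with $T\ge N^{66}$, we have $\mathrm{Obl}^\star/\mathrm{Sto}^\star=\tilde\Omega(\sqrt N)$, and every learner satisfies*
$$\max\Big\{\frac{\mathrm{Sto}}{\mathrm{Sto}^\star},\frac{\mathrm{Adv}}{\mathrm{Adv}^\star}\Big\}=\tilde\Omega(\sqrt N).$$

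**Corollary 5.** *There is a single MDP with countably many states, finite action sets and $L=3$ on which, for all large $T$,*
$$\mathrm{Sto}^\star=\tilde\Theta\big(T^{1/2}\big),\qquad\mathrm{Obl}^\star=\tilde\Omega\big(T^{1/2+1/218}\big),\qquad\mathrm{Adv}^\star=\tilde\Theta\big(T^{1/2+1/88}\big).$$
*Every learner with $\mathrm{Sto}=\tilde O(\sqrt T)$ has $\mathrm{Adv}=\tilde\Omega(T^{1/2+1/45})$.*

These exponents are small, and we have not optimized them. The last theorem limits how large any separation can be.

**Theorem 6.** *For every MDP and every $T$,*
$$\mathrm{Adv}^\star\le4\Psi(T)\le CL\,(\mathrm{Sto}^\star)^{4/3}.$$

## 4 Analysis Sketch

The analysis has four steps. Complete proofs are in the appendices.

**First step.** We construct two priors on the advantage of an action over a default. One is always negative and the other is sometimes positive, yet $m$ samples cannot distinguish them at scale $1/\sqrt m$. Fix $q\in\Omega$ and take $m\approx\rho Tq(x)$ at pair $x$. The adversary uses the second prior until $x$ has been sampled $m$ times, then continues as the first prior would. Up to logarithms, forcing this switch costs $f(\rho Tq(x))$ in the stochastic world. Not forcing it costs $f(\rho Tq(x))/\rho$ in the adversarial world. Summing over a layer gives Theorem 1(a).

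**Second step.** FTRL, run on a $\rho$ fraction of the episodes, tracks the best policy to within $\Psi(\rho T)/\rho$ and adds stochastic regret of order $\Psi(\rho T)$. Comparing the base learner with it gives Theorem 1(b).

**Third step.** The MDP $\mathcal M_N$ has $N$ *contexts*, each with $K$ *arms*. Each arm leads to a random one of its $K$ *leaves*, and each leaf is a two-armed bandit. Evaluating an arm by pulling it is expensive, because the pulls are spread over all its leaves.

With small probability, an arm instead *probes* a few leaves of the arms in higher-numbered contexts. Probes follow an expander, so any large set of arms supplies representative samples, while a single arm reaches almost nothing. Under i.i.d. losses, the first context with many good arms makes all later contexts easy. An oblivious adversary poses a hard problem at context 1, then penalizes all but its best arm, moves to context 2, and so on.

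**Fourth step.** Small stochastic regret rules out two structures: many disjoint small sets that can each be visited often, and a set that can be visited often although none of its small subsets can. It follows that deleting a few pairs halves the mass that any policy can put on a set. Iterating bounds $\Psi$ and gives Theorem 6.

## 5 Conclusion

On a given MDP, robustness to adaptive adversaries has a price. The Tsallis profile determines the trade-off, and the price can be polynomial.

Three questions remain open:

* We do not know whether a learner can always be near-minimax for both stochastic and *oblivious* losses.
* We have not determined the exact dependence on $L$.
* For bounded $L$, the best exponent in Theorem 6 lies between $45/44$ (Theorem 3 with $T=4N^{45}$) and $4/3$.

## A Proof of Theorem 1 and Corollary 2

We use two lemmas, both proved in Appendix B.

**Lemma 7 (Priors).** *Let $d\ge2$ be an integer and $\beta=1/(2d^2)$. There are distributions $\nu_0,\nu_1$ on $[-1,1]$ with the following properties.*

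1. *$\nu_0$ is supported on $[-1,-\beta]$, and $\nu_1(\{\beta\})=1/d$.*
2. *Let $m\ge1$ and $\epsilon=1/(4\sqrt m)$. Draw $\theta\sim\nu_i$ and then $m$ independent $\mathrm{Ber}(\frac12-\epsilon\theta)$ bits. The laws of these bits for $i=0$ and $i=1$ are within total variation distance $2^{1-d}$.*

**Lemma 8 (FTRL).** *Let $\rho\in[1/T,1]$. For every adaptive adversary, every $q\in\Omega$ and every stopping time $\tau\le T$, the iterates of steps 1–3 satisfy*
$$\mathbb E\Big[\sum_{t\le\tau}\langle q_t-q,\ell_t\rangle\Big]\le4\Psi(\rho T)/\rho .$$

### A.1 The lower bound

Let $n=\rho T$ and let $q$ attain $\Psi(n)$. Choose a layer that contributes at least $\Psi(n)/L$. At each state $s$ of this layer, choose an action minimizing $q(s,\cdot)$ and call it the *default*. Let $X$ be the set of non-default pairs of the layer with $q(x)>0$. Every state has at least two actions, so $X$ carries at least half of the layer's contribution.

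For $x\in X$ put $m_x=\lceil nq(x)\rceil$ and $\epsilon_x=1/(4\sqrt{m_x})$. Then $nq(x)\epsilon_x\ge f(nq(x))/(4\sqrt2)$, so
$$W:=\sum_{x\in X}nq(x)\epsilon_x\ge\frac{\Psi(n)}{12L}\ge\frac1{12}.$$
Apply Lemma 7 with $d=\lceil C\log(DT)\rceil$, large enough that $\zeta:=D2^{1-d}\le\beta/(48dT)$.

We define two random environments. In both, losses are $0$ outside the chosen layer and $1/2$ on the pairs of the layer outside $X$. The loss of $x\in X$ is drawn independently from $\mathrm{Ber}(\frac12-\epsilon_x\theta_{x,t})$.

* **Environment 0.** Draw $\theta_x\sim\nu_0$ independently, and use $\theta_{x,t}=\theta_x$ throughout. Given $\theta$, the losses are i.i.d.
* **Environment 1.** Draw $\theta_x\sim\nu_1$ independently, and use $\theta_{x,t}=\theta_x$ until $x$ has been visited $m_x$ times. Then draw a new parameter from the posterior that the prior $\nu_0$ would give after these $m_x$ observations, and use it from then on.

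**The environments look alike.** The interaction can be generated from independent tapes, one per pair, listing the losses seen on successive visits. Given the first $m_x$ entries, the rest of the tape of $x$ has the same conditional law in both environments. By Lemma 7, the laws $\mathbb P_0,\mathbb P_1$ of the entire history are therefore within total variation distance $\zeta$.

**Stochastic regret.** Let $B_x$ be the event that $x$ is visited at least $m_x$ times. In environment 0 the defaults are optimal, and each visit to $x$ costs at least $\beta\epsilon_x$. Hence
$$\mathrm{Sto}\ge\beta\sum_{x\in X}\epsilon_xm_x\,\mathbb P_0(B_x)\ge\beta\sum_{x\in X}nq(x)\epsilon_x\,\mathbb P_0(B_x).\tag{2}$$

**Adversarial regret.** The learner's expected total loss is at least $T/2$ in environment 0. It is therefore at least $T/2-\zeta T$ in environment 1.

Consider the comparator that follows the policy of $q$, but substitutes the default whenever it would play some $x\in X$ with $\theta_x\le0$. It depends only on the initial draw $\theta$. For each value of $\theta$ it is thus a fixed policy facing an adaptive adversary, and the learner's expected regret against it is at most $\mathrm{Adv}$.

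Its mean loss in episode $t$ is $\frac12-\sum_{x\in X}q(x)\epsilon_x\,\mathbb I\{\theta_x>0\}\theta_{x,t}$. Pointwise,
$$\mathbb I\{\theta_x>0\}\,\theta_{x,t}\ge\max\{\theta_x,0\}-2\,\mathbb I\{B_x\}.$$
Averaging over $\theta$ gives
$$\mathrm{Adv}\ge T\sum_{x\in X}q(x)\epsilon_x\Big(\frac\beta d-2\mathbb P_0(B_x)-2\zeta\Big)-\zeta T .$$
Multiply by $\rho$ and use (2) and the choice of $\zeta$:
$$\rho\,\mathrm{Adv}+\frac2\beta\,\mathrm{Sto}\ \ge\ \Big(\frac\beta d-2\zeta\Big)W-\zeta n\ \ge\ \frac{\beta W}{2d}.$$
Therefore $\mathrm{Sto}+\rho\,\mathrm{Adv}\ge\beta^2W/(4d)\ge\Psi(n)/(192Ld^5)$, which proves (a).

Taking $\rho=1$ and using $\mathrm{Sto}\le\mathrm{Adv}$ gives $\mathrm{Adv}^\star\ge\Psi(T)/(2\kappa)$. ∎

### A.2 The upper bound

Lemma 8 gives $\mathrm{Adv}\le4\Psi(T)$ for plain FTRL. By (1), this proves (b) when $\rho>1/2$.

Otherwise, run Algorithm 1 with a base learner satisfying $\mathrm{Sto}(\mathcal B)\le2\,\mathrm{Sto}^\star$. Let $\tau$ be the episode in which step 5 stops the loop, with $\tau=T$ if it never does. By Lemma 8 and (1), the conditional expected regret after a switch is at most $4\Psi(T)\le\min\{h,4LT\}$. The conditional mean of $\Delta_t-\Delta_{t-1}$ given $p_t,q_t,\ell_t$ is $\langle p_t-q_t,\ell_t\rangle$.

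**Adversarial losses.** The expected regret against $q$ up to $\tau$ equals
$$\mathbb E\sum_{t\le\tau}\langle q_t-q,\ell_t\rangle+(1-\rho)\,\mathbb E\,\Delta_\tau .$$
Since $\Delta_\tau\le h+2L$, Lemma 8 gives $\mathrm{Adv}\le4\Psi(n)/\rho+2h+2L$, as required.

**Stochastic losses.** Let $g(p)\ge0$ be the mean suboptimality of $p\in\Omega$. The episodes given to $\mathcal B$ form an initial segment of a $T$-episode run on the same distribution. They therefore cost at most $\mathrm{Sto}(\mathcal B)$, and
$$\mathbb E\sum_{t\le\tau}g(p_t)\le\frac{\mathrm{Sto}(\mathcal B)}{1-\rho}\le2\,\mathrm{Sto}(\mathcal B).$$
By Lemma 8, the episodes given to FTRL before the switch cost at most $4\Psi(n)$.

It remains to bound the probability of a switch. We have $\Delta_t\le\sum_{t'\le t}g(p_{t'})+M_t$, where $M_t$ is a martingale with increments at most $2L/\rho$ and conditional variances at most $2L^2/\rho$. By Freedman's inequality and (1), with probability at least $1-1/T$,
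$$\max_{t\le\tau}M_t\le C\frac L\rho\big(\sqrt{n\log T}+\log T\big)\le h/2 .$$
By Markov's inequality, a switch has probability at most $1/T+4\,\mathrm{Sto}(\mathcal B)/h$. Its expected cost is thus at most $4L+4\,\mathrm{Sto}(\mathcal B)$. In total, $\mathrm{Sto}\le10\,\mathrm{Sto}^\star+8\Psi(n)$. ∎

### A.3 Proof of Corollary 2

Define $n$ by $\Gamma\sqrt n=4\kappa\,\mathrm{Sto}$. If $n>T$, the first claim follows from $\mathrm{Adv}\ge\mathrm{Sto}>\Gamma\sqrt T/(4\kappa)$.

Suppose $n\le T$. The bounds $\mathrm{Sto}\ge c\sqrt T$, $\Gamma\le D$ and $T\ge CD^4$ give $n\ge D^2$. Then (1) gives $\Psi(n)\ge\Gamma\sqrt n/2=2\kappa\,\mathrm{Sto}$. Theorem 1(a) with $\rho=n/T$ yields $\mathrm{Adv}\ge T\,\mathrm{Sto}/n$, which is the first claim.

For the second claim, apply Theorem 1(b) with $\rho T=r^2/(16\Gamma^2)\in[1,T]$. ∎

## B Proofs of Lemma 7 and Lemma 8

**Proof of Lemma 7.** Let $J$ be uniform on $\{0,\dots,d-1\}$. Define $\nu_1$ and $\nu_0$ as the laws of $\beta-\sin^2(\varphi/2)$ for $\varphi=2\pi J/d$ and $\varphi=(2J+1)\pi/d$, respectively. Property 1 follows from $\sin^2(\pi/(2d))\ge1/d^2$.

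The $k$-th power of $\beta-\sin^2(\varphi/2)$ is a trigonometric polynomial of degree $k$ in $\varphi$. For $k<d$, its average over any $d$ equally spaced points equals its average over the circle. Hence $e_k:=\mathbb E_{\nu_1}\theta^k-\mathbb E_{\nu_0}\theta^k$ vanishes for $k<d$. Also $|e_k|\le2$ for all $k$.

Encode the bits as signs $y_1,\dots,y_m$. Given $\theta$, their density with respect to the uniform law is $\prod_i(1+2\epsilon\theta y_i)$. The monomials in $y$ are orthonormal. The squared $L^2$ distance between the two mixture densities is therefore
$$\sum_{k\ge d}\binom mk(4\epsilon^2)^ke_k^2\le4\sum_{k\ge d}4^{-k}=\tfrac{16}3\,4^{-d}.$$
The total variation distance is at most half the square root of this quantity. ∎

**Proof of Lemma 8.** Let $D_\psi$ be the Bregman divergence of $\psi$. The standard FTRL inequality [15, Chapter 28] holds on every path:
$$\sum_{t\le\tau}\langle q_t-q,\hat\ell_t\rangle\le\psi(q)-\min_\Omega\psi+\sum_{t\le\tau}\max_{q'\in\Omega}\big(\langle q_t-q',\hat\ell_t\rangle-D_\psi(q',q_t)\big).$$
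For $v\ge0$ we have $\sqrt{v+\gamma}-\sqrt\gamma\le v/\sqrt{v+\gamma}\le f(nv)/\sqrt n$.

*Penalty.* Since $\psi(q)\le0$, the first two terms sum to at most $2\Psi(n)/(\eta\sqrt n)=2\Psi(n)/\rho$.

*Stability.* Fix $x$, and put $y=q_t(x)+\gamma$ and $e=\sqrt y-\sqrt{q'(x)+\gamma}$. Since $\hat\ell_t\ge0$, this coordinate contributes at most
$$2\sqrt y\,e\,\hat\ell_t(x)-\frac{e^2}{\eta\sqrt y}\le\eta y^{3/2}\hat\ell_t(x)^2 .$$
The conditional mean of the right side is at most $\eta q_t(x)/(\rho\sqrt y)$. Summing over $x$ and $t$ gives at most $T\eta\Psi(n)/(\rho\sqrt n)=\Psi(n)/\rho$.

*Bias.* The conditional mean of $\hat\ell_t$ is at most $\ell_t$. The conditional mean of $\langle q_t,\ell_t-\hat\ell_t\rangle$ is at most $\sum_x\min\{q_t(x),\gamma\}\le\Psi(n)/n$. Summing over $t$ adds at most $\Psi(n)/\rho$. ∎

## C Proof of Theorem 3 and Its Corollaries

### C.1 The construction

Set $K=N^{22}$, $u=N^6$ and $\omega=N^{-34}$.

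By [19], there is a $u$-regular bipartite multigraph with $K$ vertices on each side whose nontrivial eigenvalues have absolute value at most $2\sqrt{u-1}$. Let $G$ be its biadjacency matrix divided by $u$. Each row of $G$ is a probability vector with at most $u$ nonzero entries. For every $r\in\mathbb R^K$ with average $\bar r$,
$$\|Gr-\bar r\mathbf 1\|_2^2\le\tfrac4u\|r\|_2^2.\tag{3}$$

The MDP $\mathcal M_N$ has three non-terminal layers.

* The start state has two actions. Both lead to a uniformly random **context** $b\in[N]$.
* Context $b$ has $K$ actions, the **arms** $(b,i)$ for $i\in[K]$.
* The last layer consists of the **leaves** $z=(b,j,y)\in[N]\times[K]^2$, each with actions $0$ and $1$. The leaves $(b,j,\cdot)$ *belong to* arm $(b,j)$.

For every $b'>b$ and $j,y\in[K]$, arm $(b,i)$ leads to $(b',j,y)$ with probability $\omega G(i,y)$. We call these transitions **probes**. Their total probability is $\delta_b=(N-b)K\omega\le N^{-11}$. With the remaining probability, the arm leads to a uniformly random one of its own leaves.

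An arm probes at most $F=NKu$ leaves, and
$$\delta_bF\le K/N^4.\tag{4}$$

For the two-action version, replace each context by a deterministic binary tree whose $K$ paths are the arms. In either version, the *direct loss* of an arm is the loss collected between the context and the leaf. It is $O(\log N)$, and the proofs below cover both versions.

Part 3 of the theorem is immediate. Under the uniform policy, each of the $2NK^2$ leaf pairs has probability at least $1/(4NK^2)$. This gives $\Psi(n)\ge K\sqrt{Nn}$ for $n\ge4NK^2$. Cauchy–Schwarz in each layer gives the matching upper bound.

For given mean losses, let $v(z)$ be the smaller mean loss at leaf $z$. The *excess* of a leaf action is its mean loss minus $v(z)$. For an arm $x$, let $Q(x)$ be its mean direct loss plus $\sum_zP(z|x)v(z)$. The *gap* of $x$ is $Q(x)$ minus the smallest value of $Q$ in its context. Apart from the start state, the expected regret is the expected sum of the gaps of the pulled arms and the excesses of the played leaf actions.

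### C.2 Stochastic losses

Let $\iota=\log(NT)$, and write $\lesssim$ for an inequality up to a factor $C\iota^C$. If $T\le N^{43}$, the trivial bound $LT$ suffices, so assume $T>N^{43}$. Put
$$T_1=\lfloor T/N^2\rfloor,\qquad n_1=T_1/N,\qquad\epsilon=K/\sqrt{n_1}.$$
Both $T_1\epsilon$ and $T\epsilon/N^2$ are $O(K\sqrt{T/N})$, which is the target. A separate two-armed bandit algorithm handles the start state at cost $\tilde O(\sqrt T)$.

We use $\mathrm{poly}(N,T)$ Chernoff and Azuma–Hoeffding bounds, each with failure probability $(NT)^{-C}$. We argue on the event that all of them hold. Its complement contributes $O(1)$ to the regret.

**Leaf learners.** Each leaf alternates between its two actions until their Hoeffding confidence intervals separate, and then keeps the better one. An action of excess $e>0$ is eliminated within $O(\iota/e^2)$ visits. This has two consequences:

* (L1) The total excess over *any* $m$ of the visits handled by a leaf learner is $\lesssim\sqrt m$.
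* (L2) After $m$ visits, every surviving action has excess $\lesssim1/\sqrt m$.

Consider the first $m$ pulls of an arm $(b,i)$ in a stage, or half-stage, in which the leaf learners are running. At most $2\delta_bm+C\iota$ of these pulls are probes, so their number is at most $2C\iota$ or at most $4\delta_bm$. By (L1), Cauchy–Schwarz and (4),
$$\text{total leaf excess during these pulls}\ \lesssim\ \sqrt{Km}+1+\sqrt{F\delta_bm}\ \lesssim\ \sqrt{Km}.\tag{5}$$
Adding the martingale error, the average observed loss of these pulls (direct loss plus leaf loss) is within $w(m)=C\iota^2\sqrt{K/m}$ of $Q(b,i)$.

**Arm elimination.** For a set $X$ of arms in one context, $\mathrm{Elim}(X)$ cycles through the surviving arms. After sweep $m$, it drops every arm whose average exceeds the smallest average by more than $2w(m)$.

The best arm of $X$ always survives, and every survivor of sweep $m$ is within $4w(m)$ of it. Suppose the context is visited $V$ times and arm $x$ is pulled $m_x$ times. By (5), the regret relative to the best arm of $X$, including leaf excess, is
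$$\lesssim\sum_{x\in X}\sqrt{Km_x}\le\sqrt{K|X|V}.\tag{6}$$

The learner has three stages.

**Stage 1: coarse elimination.** Run $\mathrm{Elim}([K])$ in every context for $T_1$ episodes. Each context receives between $n_1/2$ and $2n_1$ visits. By (6), this stage costs $\lesssim NK\sqrt{n_1}=T_1\epsilon$.

Let $X_b$ be the survivors in context $b$. They include its best arm. Each has survived at least $n_1/(4K)$ sweeps, so its gap is $\lesssim\epsilon$.

Fix a surviving action $\sigma(z)$ at every leaf, and let $r(z)\le1$ be its excess. A surviving arm $x$ has reached $z$ at least $n_1P(z|x)/(8K)-C\iota$ times. By (L2), whenever $P(z|x)>0$,
$$r(z)\lesssim\sqrt{\frac{K}{n_1P(z|x)}}.$$
Using (4) and Cauchy–Schwarz, every surviving arm $x$ therefore satisfies
$$r(z)\lesssim\epsilon\ \text{ on its own leaves},\qquad\sum_{z\text{ probed by }x}P(z|x)r(z)\lesssim\epsilon/N^2.\tag{7}$$

Call context $b$ *wide* if $|X_b|>K/N^2$. If no context is wide, set $b^\circ=N$ and skip Stage 2. Otherwise let $b^\circ$ be the first wide context.

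**Stage 2: probing.** Draw $M=\lceil C\iota\rceil$ arms $i_1,\dots,i_M$ independently and uniformly from $X_{b^\circ}$. Then play $2T_1$ episodes as follows.

* In context $b^\circ$, draw $k\in[M]$ uniformly and pull $i_k$.
* In every other context, pull a uniformly random survivor.
* In the first $T_1$ episodes, play $\sigma$ at the leaves. In the last $T_1$, resume the leaf learners.

Only survivors are pulled. By (7) for the first half and (5) for the second, this stage costs $\lesssim T_1\epsilon$.

**Lemma 9.** *After Stage 2, the learner can estimate $Q(x)$ with error $\lesssim\epsilon/N^2$ for every survivor $x=(b,j)$ with $b>b^\circ$.*

*Proof.* Let $r_x(y)=r(b,j,y)$, with average $\bar r_x$. Let $Q^\sigma(x)=Q(x)+\sum_zP(z|x)r(z)$ be the mean loss of $x$ followed by $\sigma$. By (7),
$$\big|Q(x)-Q^\sigma(x)+(1-\delta_b)\bar r_x\big|\lesssim\epsilon/N^2 .$$
The first half of the stage contains at least $n_1/(2K)$ pulls of $x$. They estimate $Q^\sigma(x)$ with error $\lesssim\sqrt{K/n_1}\le\epsilon/N^2$. It remains to estimate $\bar r_x$.

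Fix $k\in[M]$. Consider the episodes that visit context $b^\circ$, use index $k$, and end in a leaf belonging to $x$. Each half contains $n_1\omega/M$ of them in expectation. This exceeds $C\iota$, because $T>N^{43}$ and $N$ is large. So each half contains at least $m=\lfloor n_1\omega/(2M)\rfloor$ such episodes.

In these episodes the last coordinate of the leaf has law $G(i_k,\cdot)$. Let $\hat r_{x,k}$ be the average leaf loss over the first $m$ such episodes of the first half, minus the corresponding average for the second half. The two averages concentrate around
$$\sum_yG(i_k,y)\big(v(b,j,y)+r_x(y)\big)\qquad\text{and}\qquad\sum_yG(i_k,y)\,v(b,j,y),$$
except that the second also includes the average excess of the leaf learners. Only $u$ leaves are involved, so (L1) bounds this excess by $\lesssim\sqrt{u/m}$. Hence
$$\big|\hat r_{x,k}-(Gr_x)(i_k)\big|\lesssim\sqrt{u/m}\lesssim N^{20}/\sqrt{n_1}=\epsilon/N^2 .$$

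Next, by (3), (7) and the fact that $b^\circ$ is wide,
$$\frac1{|X_{b^\circ}|}\sum_{i\in X_{b^\circ}}\big((Gr_x)(i)-\bar r_x\big)^2\lesssim\frac{N^2}K\cdot\frac{K\epsilon^2}u=\frac{\epsilon^2}{N^4}.$$
Both $r_x$ and $X_{b^\circ}$ were fixed before the $i_k$ were drawn. By Markov's inequality, each $i_k$ independently has squared error at most four times this average with probability at least $3/4$. With probability at least $1-e^{-M/8}$, this holds for more than half of the indices. The median of $\hat r_{x,1},\dots,\hat r_{x,M}$ then estimates $\bar r_x$ with error $\lesssim\epsilon/N^2$. ∎

**Stage 3: restricted play.** In each context $b\le b^\circ$, restart $\mathrm{Elim}(X_b)$. In each context $b>b^\circ$, always pull the survivor with the smallest estimate. The leaf learners keep running.

Each context is visited at most $2T/N$ times. By (6), context $b^\circ$ costs $\lesssim K\sqrt{T/N}$. Every other context uses at most $K/N^2$ arms. Relative to the best retained arms, these contexts together cost
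$$\lesssim N\sqrt{K\cdot\frac K{N^2}\cdot\frac TN}=K\sqrt{T/N}.$$
Finally, by Lemma 9, discarding arms in the contexts $b>b^\circ$ costs $\lesssim T\epsilon/N^2$. This proves part 1. ∎

### C.3 Oblivious losses

We prove a slightly more general statement, which is also needed for Corollary 5. Part 2 is the case $w=1$.

**Lemma 10.** *Suppose each context of $\mathcal M_N$ is reached with probability $w/N$ under every policy. If $n:=\lfloor T/N\rfloor w/N\ge N^{64}$, then $\mathrm{Obl}^\star\ge cNK\sqrt n/\log^3N$.*

*Proof.* Put
$$d=\lceil\log_2K\rceil+5,\qquad m=\lceil34n/K^2\rceil,\qquad\epsilon=\frac1{4\sqrt m},\qquad g=\frac\epsilon{16d^3}.$$
Use $N$ epochs of $\lfloor T/N\rfloor$ episodes each, with zero losses in any leftover episodes. Draw $j_1,\dots,j_N$ independently and uniformly from $[K]$.

Call leaf $(b,j,y)$ *live* if $G(j_{b'},y)=0$ for all $b'<b$. Each arm has at least $K-Nu\ge K/2$ live leaves. For each live leaf $z=(b,j,y)$, independently draw $\theta_z\sim\nu_1$ if $j=j_b$, and $\theta_z\sim\nu_0$ otherwise.

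The losses in epoch $b$ are as follows.

* The arms $(b',i)$ with $b'<b$ and $i\ne j_{b'}$ are *penalized*: their direct loss is $1$. All other losses outside the leaves are $0$.
* At a live leaf $z=(b,j,y)$, action $1$ has independent $\mathrm{Ber}(\frac12-\epsilon\theta_z)$ losses.
* All other leaf losses equal $1/2$.

The entire sequence is drawn in advance, so it suffices to bound the regret averaged over this draw.

Let $\pi^\star$ pull $j_b$ in context $b$, and play action $1$ exactly at the live leaves with $\theta_z>0$. This one policy is optimal for the mean losses of every epoch. The regret against it is therefore at least the expected sum of the gaps of the pulled arms, all of which are nonnegative.

Fix an epoch $b$, and condition on the earlier history and on $j_1,\dots,j_{b-1}$. Penalized arms have gap at least $1/2$. With probability at least $15/16$, at least $K/(4d)$ live leaves of $(b,j_b)$ have $\theta_z=\beta$. In that case every other arm of context $b$ has gap at least $\frac12\cdot\frac1{4d}\cdot\epsilon\beta=g$.

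Let $\mathbb P_j$ be the law of the epoch given $j_b=j$. Let $\mathbb P_0$ be its law when all live leaves of context $b$ use $\nu_0$. Let $\tau$ be the first episode of the epoch by whose end the learner has made at least $gn$ penalized pulls or at least $n/2$ visits to context $b$. All counts refer to this epoch. Let $E_j$ be the event that $\tau$ exists and that, by its end,

* arm $(b,j)$ has been pulled at most $16n/K$ times, and
* each live leaf of $(b,j)$ has been visited at most $m$ times.

We bound the three ways in which $E_j$ can fail under $\mathbb P_0$.

1. Context $b$ is visited $n$ times in expectation. By a Chernoff bound, $\tau$ exists with probability at least $15/16$.
2. By Markov's inequality, the first condition fails with probability at most $1/16$ on average over $j$.
3. A live leaf of $(b,j)$ is reached only by pulls of $(b,j)$, each with probability at most $1/K$, and by penalized pulls, each with probability at most $\omega$. Since $g\le K/(64\sqrt n)$ and $\sqrt n\ge\omega K^3$, we have
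$$16n/K^2+\omega\lceil gn\rceil\le17n/K^2\le m/2 .$$
Also $n/K^2\ge N^{20}$. A Chernoff bound and a union bound over leaves show that, with probability at least $15/16$, the first $\lfloor16n/K\rfloor$ pulls of $(b,j)$ and the first $\lceil gn\rceil$ penalized pulls reach each such leaf at most $m$ times.

Hence $\frac1K\sum_j\mathbb P_0(E_j)\ge13/16$.

Generate the observations from tapes as in Appendix A.1. The laws $\mathbb P_0$ and $\mathbb P_j$ differ only in the tapes of the live leaves of $(b,j)$. The event $E_j$ depends on only the first $m$ entries of these tapes. By Lemma 7,
$$|\mathbb P_j(E_j)-\mathbb P_0(E_j)|\le K2^{1-d}\le1/16 .$$

So with probability at least $11/16$, the event $E_{j_b}$ occurs and all other arms of context $b$ have gap at least $g$. In that case the gaps in the epoch sum to at least
$$\min\big\{gn/2,\ g(n/2-16n/K)\big\}\ge gn/4 .$$
Summing over the epochs gives expected regret at least $cNgn\ge cNK\sqrt n/\log^3N$. ∎

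### C.4 Proof of Corollary 4

The first claim follows from parts 1 and 2 of Theorem 3.

For the second, Theorem 1(a) with $\rho=1/N$ and part 3 give $\mathrm{Sto}+\mathrm{Adv}/N=\tilde\Omega(K\sqrt T)$. So either $\mathrm{Sto}=\tilde\Omega(K\sqrt T)$ or $\mathrm{Adv}=\tilde\Omega(NK\sqrt T)$. Compare these with $\mathrm{Sto}^\star=\tilde O(K\sqrt{T/N})$ and $\mathrm{Adv}^\star=O(K\sqrt{NT})$. ∎

### C.5 Proof of Corollary 5

Take the three-layer MDPs $\mathcal M_N$ for all sufficiently large powers of two $N$, and give them a common start state with two actions. Under either action, each context of $\mathcal M_N$ is reached with probability $w_N/N$, where $w_N=N^{-43}$. The remaining probability goes to a path of two states with two actions each.

**Stochastic losses.** There are $O(\log T)$ components with $w_NT\ge1$. In each of them, run the learner of Appendix C.2 in blocks of $\lceil w_NT\rceil$ visits. At most two blocks are started in expectation, and each costs $\tilde O(\sqrt{N^{43}w_NT})=\tilde O(\sqrt T)$. The other components together are visited $O(1)$ times in expectation. The start state and the extra path cost $\tilde O(\sqrt T)$.

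**Oblivious losses.** Apply Lemma 10 to the largest $N$ with $2N^{109}\le T$. Then $n\ge T/(2N^{45})\ge N^{64}$. The regret is $\tilde\Omega(\sqrt{NT})=\tilde\Omega(T^{1/2+1/218})$.

**Adaptive losses.** Redirect the components with $N>T$ to the extra path. They are reached during the $T$ episodes with probability $O(T^{-42})$, so all regrets change by $O(1)$. The resulting MDP has $\mathrm{poly}(T)$ pairs, and Theorem 1 applies to it.

As in Appendix C.1, component $N$ contributes $\Theta(\min\{N^{-43}n,\ N\sqrt n\})$ to $\Psi(n)$. Summing over powers of two gives $\Psi(n)=\Theta(n^{45/88})$ for $1\le n\le T$. This determines $\mathrm{Adv}^\star$.

If $\mathrm{Sto}=\tilde O(\sqrt T)$, choose $n=\tilde\Theta(T^{44/45})$ with $\Psi(n)\ge2\kappa\,\mathrm{Sto}$. Theorem 1(a) then gives $\mathrm{Adv}\ge T\Psi(n)/(2\kappa n)=\tilde\Omega(T^{47/90})$. ∎

## D Proof of Theorem 6

Fix a layer. For a set $U$ of its pairs, let $V(U)=T\max_{q\in\Omega}q(U)$. Every learner visits $U$ at most $V(U)$ times in expectation.

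In the next two proofs, losses are zero outside the layer and independent Bernoulli inside it. Their mean is $1/2$ unless stated otherwise. We write $q_t=q^{\pi_t}$.

**Lemma 11.** *Let $k\ge128$ and $v>0$. Suppose $U_1,\dots,U_k$ are disjoint, $V(\bigcup_jU_j)\le v$, and $V(U_j)\ge v/32$ for all $j$. Then $\mathrm{Sto}^\star\ge\min\{v,\sqrt{kv}\}/512$.*

*Proof.* Let $H_j=\sum_tq_t(U_j)\in[0,V(U_j)]$. When all means are $1/2$, some $j$ satisfies $\mathbb E_0H_j\le v/k$. Lower the means on this $U_j$ by $\epsilon=\frac14\min\{1,\sqrt{k/v}\}$.

By the chain rule, the KL divergence between the two histories is at most $4\epsilon^2v/k\le1/4$. Pinsker's inequality gives $\mathbb E_jH_j\le v/k+V(U_j)/2$. The regret is therefore
$$\epsilon\big(V(U_j)-\mathbb E_jH_j\big)\ge\epsilon v/128 .$$
∎

**Lemma 12.** *Let $k\ge1$ be an integer and $v>0$. Suppose $v/2\le V(U)\le v$, and every $U'\subseteq U$ with $|U'|\le k$ has $V(U')\le v/32$. Then $\mathrm{Sto}^\star\ge\min\{v,\sqrt{kv}\}/512$.*

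*Proof.* Let $\epsilon=\frac1{64}\min\{1,\sqrt{k/v}\}$. Give each $x\in U$ the mean $\frac12-\epsilon\xi_x$, where the $\xi_x$ are independent uniform signs. We measure gains relative to the total loss $T/2$.

Take a deterministic policy attaining $V(U)$. Wherever it plays a pair of $U$ with negative sign, substitute a fixed other action, whose expected gain is zero. This comparator gains $\epsilon V(U)/2\ge\epsilon v/4$ in expectation.

Let $\mu_t(x)$ be the posterior mean of $\xi_x$ before episode $t$. The posterior is a product measure, so $\mu_t(x)$ is a martingale that moves only when $x$ is visited. Each move takes $\mu$ to $(\mu\pm2\epsilon)/(1\pm2\epsilon\mu)$ and has size at most $4\epsilon$. Thus
$$\mathbb E\sum_{x\in U}\mu_t(x)^2\le16\epsilon^2v .$$
It follows that $U_t=\{x\in U:\mu_t(x)>1/16\}$ satisfies $\mathbb E|U_t|\le4096\epsilon^2v\le k$.

Splitting $U_t$ into sets of size at most $k$ gives $Tq_t(U_t)\le(1+|U_t|/k)\,v/32$. The learner's expected gain is therefore
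$$\epsilon\sum_t\mathbb E\sum_{x\in U}q_t(x)\mu_t(x)\le\epsilon\sum_t\mathbb E\Big[\frac{q_t(U)}{16}+q_t(U_t)\Big]\le\frac{\epsilon v}8 .$$
Her average regret is at least $\epsilon v/8$. ∎

**Proof of Theorem 6.** Write $R=\mathrm{Sto}^\star$. Let $v>512R$, and let $U$ satisfy $V(U)\le v$. Put
$$k=\max\big\{128,\ \lfloor(512R)^2/v\rfloor+1\big\}.$$
Then $\min\{v,\sqrt{kv}\}>512R$, so the hypotheses of Lemmas 11 and 12 cannot hold for these $k$ and $v$.

As long as possible, delete from $U$ a set $U'$ with $|U'|\le k$ and $V(U')>v/32$. By Lemma 11, this happens fewer than $k$ times. By Lemma 12, the remaining set has $V<v/2$.

At most $k^2$ pairs were deleted. For every $q\in\Omega$, Cauchy–Schwarz bounds their contribution to $\sum_xf(Tq(x))$ by
$$k\sqrt v\le C\big(\sqrt v+R^2/\sqrt v\big).$$

Start with the entire layer and $v=T$. Repeat this step, halving $v$ each time, while $v>v^\star:=\max\{512R,R^{4/3}\}$. The pairs that remain at the end contribute at most $v^\star$, because $f(y)\le y$. Summing the two geometric series, the layer contributes at most
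$$C\Big(\sqrt T+\frac{R^2}{\sqrt{v^\star}}\Big)+v^\star\le CR^{4/3},$$
where we used $R\ge c\sqrt T\ge c$.

Summing over the $L$ layers gives $\Psi(T)\le CLR^{4/3}$. Lemma 8 gives $\mathrm{Adv}^\star\le4\Psi(T)$. ∎
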